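# On the Price of Iterative Pruning in the Strong Lottery Ticket Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) states that a large random network contains subnetworks that approximate smaller networks without training. Natale et al. quantified how the accuracy of these subnetworks depends on their size. Their subnetworks are chosen separately for each size, whereas iterative pruning produces nested ones.

We determine the price of nesting in random ReLU networks of every depth, for linear targets of large dimension. With two layers, removing a fraction $p$ of the edges per round multiplies the leading constant of the size–accuracy trade-off by an explicit factor between $1$ and $e$. The factor is $(5/4)^4$ for the usual rate of 20%. If edges are removed one at a time, the constant is infinite with two layers and $2e$ with three. From four layers on, nesting costs exactly two layers of depth. The lower bounds apply to all subnetworks, however they are found.

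## 1 Introduction

Lottery tickets were discovered by iterative pruning. Frankle and Carbin [6] repeatedly removed a fraction of the surviving edges, typically 20%, and recorded the accuracy after each round. Methods that assign a score to every edge, such as [16], also define a whole family of subnetworks, one for each threshold. In both cases the family is *nested*: each member contains all the sparser ones.

Proofs of the Strong Lottery Ticket Hypothesis (SLTH) [11, 13, 15] produce one subnetwork at a time. Natale, Ferré, Giambartolomei, Giroire and Mallmann-Trenn [12] brought sparsity into this theory through the Random Fixed-Size Subset Sum Problem (RFSS). They showed that $k$ out of $n$ random numbers approximate every bounded target within $\varepsilon$ once $nH_2(k/n)\ge C\log_2^2(k/\varepsilon)$, where $H_2$ is the binary entropy. This gives a curve of accuracy against sparsity, but the tickets at different points of the curve are unrelated. We study the following question.

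> Can one travel along the sparsity–accuracy curve of a random network by pruning? If not, how close can a nested family of tickets stay to it?

There is a simple obstruction. Suppose that a subset sum has error $\varepsilon$ and we add elements to reach error $\varepsilon'$. The new elements are of order one, so they must first cancel each other down to scale $\varepsilon$. The correction carries $\log(\varepsilon/\varepsilon')$ new digits, but we pay for $\log(1/\varepsilon')$. A network can also multiply signals and switch them off, and the problem is to determine how much this helps.

### 1.1 Our Contribution

Consider a random network with $L$ layers and width $n$, and a target layer with $m=d^2$ weights. Say that tickets have *cost* $c$ if $k$ edges achieve error $\varepsilon$ with

$$k\log_2(n/k)\le c\,m\log_2(1/\varepsilon).$$

The left side is asymptotic to $nH_2(k/n)$ when $k=o(n)$. For $0<p<1$, put

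$$\psi(p)=\frac1{rp(1-p)^{r-1}},\qquad r=\lfloor 1/p\rfloor .$$

Then $1<\psi(p)<e$, $\psi(1/5)=(5/4)^4\approx2.44$, and $\psi(p)\to e$ as $p\to0$.

**Theorem 1 (Informal version of Theorem 3).** *As $d$ grows, the optimal costs converge to the following values.*

| Depth | No nesting | Fraction $p$ per round | One edge at a time |
|---|---|---|---|
| $2$ | $2$ | $2\psi(p)$ | $\infty$ |
| $3$ | $\frac32$ | $\frac32\psi(p)$ | $2e$ |
| $L\ge4$ | $\frac L{L-1}$ | $\min\{\frac L{L-1}\psi(p),\frac{L-2}{L-3}\}$ | $\frac{L-2}{L-3}$ |

Nesting is therefore never free. The last entry equals the cost without nesting at depth $L-2$, so the price vanishes as the depth grows.

The upper bounds hold simultaneously for all targets and all sizes from a constant up to a constant fraction of $n$. They extend to deep targets. The lower bounds are the main technical contribution. They hold for a typical target, even if accuracy is required only over a range of sizes of bounded ratio.

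**Organization of the paper.** Section 2 discusses earlier work. Section 3 proves a version of RFSS for paths. Section 4 states the results on nested tickets, and Sections 5 and 6 discuss open problems and limitations. The appendices contain the remaining proofs.

## 2 Related Work

Malach et al. [11] gave the first proof of the SLTH. Pensia et al. [15] and Orseau et al. [13] made the overparameterization logarithmic, and Burkholz [1] reduced the depth. Recent work treats quantized weights [8] and separates neuron pruning from weight pruning [5]. The closest work to ours is [12]. Its lower bound, like that of [15], counts subnetworks of a single random network without regard to inclusions between them. We know of no earlier bound for nested strong tickets. The role of iteration when weights are retrained is a different question, studied for example in [14].

In information theory, the analogous question is *successive refinement* [4]. Isik et al. [7] use it to compress trained networks, with a codebook that is rescaled at each stage. A pruned network cannot rescale its weights. Our construction for $L\ge4$ implements the same idea by spending two layers on the scale factor.

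The number $(1+1/m)^{m+1}$, which appears at depth three, is known from the scheduling of contract algorithms. Russell and Zilberstein [17] treated $m=1$, and Zilberstein et al. [18] treated $m$ tasks; see also [9]. We borrow their geometric round-robin schedule, and the final recurrence argument in Appendix C is a finite form of their lower bound. What is new here is that *every* nested family of tickets obeys a scheduling inequality.

Section 3 follows the method of Lueker [10] and da Cunha et al. [3], which tracks the measure of the set of approximable targets.

## 3 Fixed-Size Sums of Random Paths

Throughout, weights are independent Uniform$[-1,1]$ variables, hidden neurons use the ReLU activation, and there are no biases.

**Definition 1 (bundle).** Let $u,v$ be neurons $s\ge2$ layers apart. A *pool* is a set of neurons in each of the $s-1$ layers between them. A path from $u$ to $v$ is *positive* if its first $s-1$ weights are positive. Its *value* is the product of all $s$ weights. A *bundle of length $s$* is a family of internally disjoint positive paths through the pool, and its value is the sum of their values.

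If $u$ has activation $a\ge0$, a bundle of value $z$ adds $az$ to the pre-activation of $v$.

**Theorem 2.** *Fix $s\ge2$ and $0<\eta<1$. For all sufficiently large integers $h$ and $N$, a pool with $2hN$ neurons per layer has the following property with probability at least $1-1/(hN)$. Every $z\in[-2,2]$ is within $N^{-(1-\eta)(s-1)h}$ of the value of a bundle of at most $h$ paths.*

Write $\varepsilon(R)=(R/n)^R$. This function decreases on $(0,n/e]$.

**Corollary 1.** *Fix $s\ge2$ and $\eta>0$. There are $\zeta,R_0,\theta_0>0$ such that, for $R_0\le R\le\theta_0n$, a pool of a suitable size, at most $n(R/n)^\zeta$ per layer, has the following property with probability at least $1-n^{-1/2}$. Every $z\in[-2,2]$ is within $\varepsilon(R)/3$ of the value of a bundle with at most $(1+\eta)\frac s{s-1}R$ edges.*

We say that these pools and bundles have *order* $R$.

*Proof.* Apply Theorem 2 with a sufficiently small $\eta'$, with $h=\lfloor(1+\eta)R/(s-1)\rfloor$, and with $N=\lceil(n/R)^{1-\eta'}\rceil$. For large $R_0$ we have $(1-\eta')^2(s-1)h\ge R+1$, so the error is at most $(R/n)^{R+1}$. Also $hN=\Theta(n(R/n)^{\eta'})$. Take $\zeta=\eta'/2$ and $\theta_0$ small. ∎

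### 3.1 Proof of Theorem 2

Let $\varepsilon$ be the claimed error and $\delta=\eta/3$. Form $h-4$ disjoint blocks with $N$ neurons per layer. We construct sets $E_i\subseteq[-1,1]$ whose points are within $\varepsilon/2$ of the value of a bundle that uses at most one path from each of the first $i$ blocks. Start with $E_0=[-\varepsilon/2,\varepsilon/2]$.

**Step 1: Growth.** Suppose that $E=E_{i-1}\cap[-1,0]$ has measure $a\ge|E_{i-1}|/2$. The other case is symmetric, with the sign of the last weight reversed. Call a path $P$ in block $i$ *good* if all its weights lie in $[1/2,1]$, and let $X_P$ be its value.

The number $M$ of good paths has mean $4^{-s}N^{s-1}$. Its variance is $O(N^{2s-3})$, since internally disjoint paths are independent. Hence $M=\Omega(N^{s-1})$ with probability $1-O(1/N)$.

For $P\ne P'$, condition on every weight except that of one edge in $P\setminus P'$. On the event that $P$ is good, $X_P$ has conditional density at most $2^s$. Since $\int|E\cap(E+x)|\,dx=a^2$,

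$$\mathbb E\sum_{P\ne P'\text{ good}}|(E+X_P)\cap(E+X_{P'})|\le2^sN^{2s-2}a^2 .$$

By the Markov and Cauchy–Schwarz inequalities, with probability at least $1-N^{-\delta/2}$,

$$\Big|\bigcup_{P\text{ good}}(E+X_P)\Big|\ge\frac{(Ma)^2}{Ma+N^{2s-2+\delta}a^2}\ge\min\{N^{s-1-\delta}|E_{i-1}|,\ N^{-2\delta}\}.$$

In that case call the step successful. In every case, let $E_i$ be whichever of this union and $E_{i-1}$ has larger measure.

The probability bound holds conditionally on the earlier blocks. Thus, except with probability $2^hN^{-\delta^2h/2}$, at least $(1-\delta)h-4\ge(1-2\delta)h$ steps succeed. Since $(s-1-\delta)(1-2\delta)\ge(1-\eta)(s-1)$, we then have $|E_{h-4}|\ge N^{-2\delta}\ge N^{-2/3}$.

**Step 2: Covering.** From the unused neurons, form at least $hN/4$ quadruples of paths, all internally disjoint. On the event that a path is positive, its value has density bounded below on $[-0.9,0.9]$. On the event that all four are positive, their sum therefore has density bounded below on $[-3,3]$.

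For fixed $z\in[-2,2]$, the probability that no positive quadruple has its sum in $z-E_{h-4}$ is $\exp(-\Omega(hN^{1/3}))$. Take a union bound over a grid of spacing at most $\varepsilon$ with at most $6N^{sh}$ points. For large $h$ and $N$, the total failure probability is at most $1/(hN)$. ∎

## 4 Nested Strong Lottery Tickets

Fix $L\ge2$ and $d\ge1$, and let $m=d^2$. The random network is fully connected, with layers of neurons $0,\dots,L$. The input and output layers have width $d$, and the hidden layers have width $n$. "With high probability" refers to $n\to\infty$.

A subnetwork is a set $G$ of edges, and it computes a function $g_G$. For a target $W\in[-1,1]^{d\times d}$, let

$$\operatorname{err}(G,W)=\max_{x\ge0,\ \|x\|_1\le1}\|g_G(x)-Wx\|_\infty .$$

Let $F(G)$ be the matrix with columns $g_G(\mathbf e_1),\dots,g_G(\mathbf e_d)$. Every entry of $F(G)-W$ has absolute value at most $\operatorname{err}(G,W)$.

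For a pruning rate $0<p<1$, the *checkpoints* are the sizes $t_j=\lceil q^j\rceil$, where $q=1/(1-p)$. For $p=0$, every positive integer is a checkpoint.

**Definition 2 (cost).** A *ranking* is an ordering of the edges, and $G_k$ denotes its first $k$ edges. It has *cost $c$ on $[K,T]$* for $W$ if

$$\operatorname{err}(G_k,W)\le(k/n)^{k/(cm)}\tag{1}$$

at every checkpoint $k\in[K,T]$. A cost $c$ is *attainable* if there are constants $K,\theta>0$ such that, with high probability, every target has a ranking of cost $c$ on $[K,\theta n]$. Let $c_L(p)$ be the infimum of the attainable costs. Define $c_L^*$ in the same way, requiring (1) for all $k\in[K,\theta n]$ but allowing unrelated subnetworks $G_k$ with at most $k$ edges.

Put $\kappa=L/(L-1)$. Put $\lambda=(L-2)/(L-3)$ if $L\ge4$, and $\lambda=\infty$ otherwise.

**Theorem 3 (Nested SLTH).**

*(a) Without nesting, $c_L^*=\kappa$.*

*(b) For $0<p<1$ and $r=\lfloor1/p\rfloor$,*

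$$\min\{\kappa\psi(p),\lambda\}\le c_L(p)\le\min\Big\{\kappa\psi(p)\frac{r\lceil m/r\rceil}m,\ \big(\sqrt\lambda+\sqrt{2/d}\big)^2\Big\}.$$

*(c) For $p=0$, we have $c_2(0)=\infty$, $\;c_3(0)=2(1+1/m)^{m+1}$, and*

$$\lambda\le c_L(0)\le\big(\sqrt\lambda+\sqrt{2/d}\big)^2\qquad(L\ge4).$$

In particular, for the two-layer architecture of [12, 15], the ratio $c_2(p)/c_2^*$ is exactly $\psi(p)$ whenever $r$ divides $m$.

*Proof Idea.* Read the ranking from sparse to dense. For $p>0$, correct a fraction $1/r$ of the weights between consecutive checkpoints, paying again for their leading digits. For $p=0$, an unfinished correction would spoil the output. A third layer lets us build the correction while it is disconnected. A fourth layer lets us create one very small signal per input and share it among $d$ corrections, which then pay only for new digits. Appendix A proves (a) and the upper bounds. The other lower bounds follow from Theorem 4.

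**Corollary 2 (deep targets).** *Consider ReLU targets with $\ell$ layers, width $d$ and weights in $[-1,1]$, and a random network of depth $L\ell$. The upper bounds of Theorem 3 hold with $m=\ell d^2$ in the following sense. At each checkpoint $k\in[K,\theta n]$, the ticket agrees on nonnegative inputs with a network of the target's architecture whose weights are all within $(k/n)^{k/(cm)}$ of the target's.*

### 4.1 Lower bound on the cost of nesting

**Theorem 4.** *Let $c>0$ be smaller than the lower bound for $c_L(p)$ in Theorem 3. There are constants $A,K_0,\theta>0$ with the following property. For any integers $K=K(n)$ in $[K_0,n^\theta]$, the probability that a uniformly random target has a ranking of cost $c$ on $[K,AK]$ tends to zero. For $L=2$, this holds for all $K\in[K_0,\theta n]$.*

*Proof Idea.* Between checkpoints, the output changes by a tiny linear form in one layer of weights. Each linearly new form is an unlikely event, which must be paid for by the freedom to choose neurons. Avoiding new forms is also costly, because the remaining error is then confined to a set of small volume.

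This accounting can fail only on paths through neurons of large in-degree. There are few such neurons, and they cut those paths into short pieces. Each neuron on a short piece costs at least $\lambda$ edges, rather than $\kappa$. Appendices B and C give the proof.

## 5 Conclusions

The sparsity–accuracy curve of a random network cannot be followed by iterative pruning. The loss is an explicit function of the pruning rate and the depth. At depths two and three it comes from paying repeatedly for the same digits. In deeper networks this can be avoided, at the price of two layers.

Two questions remain. One is to close the $O(d^{-1/2})$ gap in Theorem 3 for small $d$. The other concerns $L\ge3$ when accuracy is required only at sizes above $n^\theta$. There the choice of wiring carries as much information as the choice of neurons, and the constants may differ.

## 6 Limitations and Impact

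**Limitations.** The dimensions of the target are fixed as the width grows. The constructions assume nonnegative inputs, and the lower bounds concern one-layer targets. We give no efficient algorithm for finding the rankings, and we make no claim about pruning with retraining.

**Impact.** The results are theoretical. They quantify the overhead of storing one ranking of a random network in place of a separate mask for each inference budget.

## Appendix A: Constructions for Theorem 3 and Corollary 2

Fix an arbitrarily small $\eta>0$. Each construction uses a bounded number of disjoint pools for each term of a geometrically growing sequence of orders. The orders start at a large constant. We stop once every entry has error at most $\varepsilon(\theta n)$, so all orders are $O(\theta n)$.

By Corollary 1, the pools occupy $O(\theta^\zeta n)$ neurons per layer. For small $\theta$, at least half of each hidden layer is unused. There are $O(\log n)$ pools, so with high probability all have the property in Corollary 1. This event does not depend on $W$.

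Edges from the inputs to unused first-layer neurons do not affect the output. We use them as fillers for any ranks left empty, and rank all remaining edges last.

Each hidden neuron that affects the output will depend on only one input. The tickets are therefore linear on nonnegative inputs, and the error is the largest absolute entry of the *residual* $W-F(G)$. To prove (1) for $c\ge1$, it suffices to bound the error by $\varepsilon(R)$ for some $R$ with $k/(cm)\le R\le n/e$.

**No nesting.** Use a bundle of length $L$ and order $R$ for each entry. This gives error at most $\varepsilon(R)$ with at most $(1+\eta)\kappa mR$ edges. Letting $R$ range over the powers of $1+\eta$ gives $c_L^*\le(1+\eta)^2\kappa$.

Conversely, fix $k$. The input–output paths of a $k$-edge subnetwork contain at most $k/\kappa$ hidden neurons, by Lemma 1 below. So there are $O(n^{k/\kappa})$ possible matrices $F(G)$. Each satisfies (1) for a set of targets of volume $O(n^{-k/c})$. Hence $c\ge\kappa$.

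**Rate $p>0$.** Split the entries into $r$ groups of size at most $m'=\lceil m/r\rceil$. There are at least $pt_j-1$ ranks in $(t_{j-1},t_j]$. Use them to give each entry of group $j\bmod r$ a bundle of length $L$ that approximates its current residual and has order

$$R_j=\frac{pt_j-1}{(1+\eta)\kappa m'} .$$

After the first $r$ rounds, the error at $t_j$ is at most $\varepsilon(R_{j-r+1})$. The ratio $t_j/(mR_{j-r+1})$ tends to $(1+\eta)\kappa\psi(p)\,rm'/m$, as required.

**Depth three, $p=0$.** Let $a=1+1/m$ and $R_l=R_0a^l$. Step $l$ treats entry number $l\bmod m$, say $W_{ji}$. Reserve for this step two neurons in layer 2 whose weights to output $j$ lie in $[1/2,1]$ and $[-1,-1/2]$. Enough such neurons exist with high probability, and their choice is independent of the weights in the pools.

Given the residual $z$, choose the reserved neuron whose weight $w$ satisfies $z/w\in[0,2]$. First rank a bundle of length 2 and order $R_l$, from input $i$ to this neuron, that approximates $z/w$. Then rank the edge of weight $w$. The output changes only at this last edge, after which the entry has error at most $\varepsilon(R_l)$.

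During step $l+m$, every entry has error at most $\varepsilon(R_l)$, and

$$k\le\sum_{l'\le l+m}\big(2(1+\eta)R_{l'}+1\big)\le2(1+2\eta)a^{m+1}\,mR_l .$$

Thus $c_3(0)\le2(1+1/m)^{m+1}$.

**Depth $L\ge4$, every $p$.** Let $a=1+\sqrt{2/(\lambda d)}$ and $R_l=R_0a^l$. Start with a bundle of length $L$ and order $R_0$ for each entry. Stage $l$ reduces the error from $\varepsilon(R_l)$ to $\varepsilon(R_{l+1})$, one column at a time.

For column $i$, take a fresh neuron $u$ in layer 2. Join input $i$ to $u$ by a bundle of order $R_l$ that approximates $2\varepsilon(R_l)$. Its value $\delta$ lies in $[\varepsilon(R_l),3\varepsilon(R_l)]$. Join $u$ to each output by a bundle of length $L-2$ and order $R_{l+1}-R_l$ that approximates the corresponding residual divided by $\delta$. The new error is at most

$$\varepsilon(R_l)\,\varepsilon(R_{l+1}-R_l)\le\varepsilon(R_{l+1}).$$

Rank the bundles leaving $u$ first. Then rank the paths entering $u$ one at a time, those of negative value first. The activation of $u$ on $\mathbf e_i$ stays in $[0,\delta]$. At every rank, the column is therefore a convex combination of its old and new values.

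Throughout stage $l$, the error is thus at most $\varepsilon(R_l)$, and

$$k\le(1+\eta)\Big(\lambda mR_{l+1}+\frac{2daR_l}{a-1}\Big)=(1+\eta)\big(\sqrt\lambda+\sqrt{2/d}\big)^2mR_l .$$

This completes the upper bounds.

**Deep targets.** Reserve $d$ neurons in every $L$-th layer to represent the neurons of the target. Their activations are nonnegative in the hidden layers, so they can serve as the inputs of the next block. Run the same constructions on all $m=\ell d^2$ entries, which form $m/d$ columns. The edge counts are unchanged. ∎

## Appendix B: A Scheduling Inequality for Nested Tickets

Fix $c>0$ and an integer $A\ge2$. Put

$$\beta=\frac1{cm},\qquad T=AK,\qquad B=n/T .$$

The *core* of a subnetwork is the union of its input–output paths. It computes the same function as the subnetwork. A *chain for $W$* is a nested family of cores $G_t$, indexed by the checkpoints in $[K,T]$, such that

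$$|G_t|\le t,\qquad\max_{j,i}|F(G_t)_{ji}-W_{ji}|\le B^{-\beta t}.$$

The cores of a ranking of cost $c$ form a chain.

A *hub* is a neuron in layers $2,\dots,L-2$ with more than $A$ incoming edges in the last member of the chain. There are at most $K$ hubs. We use three sets, each increasing in $t$:

- $V_t$ is the set of hidden neurons of $G_t$.
- $U_t$ is the set of neurons of $G_t$ in layer $L-2$ that are hubs or are reachable from a hub in $G_t$.
- $D_t$ is the set of hidden neurons on input–output paths of $G_t$ through $U_t$.

For $L\le3$, both $U_t$ and $D_t$ are empty, and terms involving $D_t$ are omitted.

**Lemma 1.** *A core with $k$ edges has at most $k/\kappa$ hidden neurons. In a chain,*

$$\kappa|V_t\setminus D_t|+\lambda|D_t|\le t+2K.$$

*Proof.* Mark the inputs and outputs. Repeatedly choose a path with marked endpoints through an unmarked neuron, and mark the maximal run of unmarked neurons containing it. A run of $s$ neurons accounts for $s+1$ edges of the path, and no edge is counted twice. Since $s\le L-1$, the first claim follows.

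For the second claim, also mark the hubs at the start, and proceed in three phases. First mark all neurons reachable from hubs, using paths from a hub to an output. These runs lie in layers $3,\dots,L-1$. Next mark all remaining ancestors of $U_t$, using paths from an input to $U_t$. These runs lie in layers $1,\dots,L-3$.

The two phases mark exactly the non-hub neurons of $D_t$, in runs with $s\le L-3$. They account for at least $\lambda(|D_t|-K)$ edges. Marking the rest accounts for at least $\kappa|V_t\setminus D_t|$ more. Finally, $\lambda\le2$ for $L\ge4$. ∎

Let $\mathcal A$ be the set of signed sums of at most $2A^L$ products, each of at most $L$ weights of the network.

**Lemma 2.** *For every fixed $N$ there is $C$ such that, with high probability, every square matrix of order at most $N$ with entries in $\mathcal A$ has determinant either zero or at least $n^{-C}$ in absolute value.*

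*Proof.* There are $n^{O(1)}$ such determinants. Up to renaming the variables, they come from a finite list of polynomials. A nonconstant polynomial $P$ in independent Uniform$[-1,1]$ variables satisfies $\Pr(|P|\le\tau)\le C_P\tau^{1/\deg P}$ for all $\tau>0$ [2]. Take a union bound with $C$ large. ∎

**Lemma 3.** *There are $K_0,\theta>0$ such that, for $K$ in the range of Theorem 4, the following holds with high probability over the network and a uniform target $W$. Every chain for $W$ admits a possibly empty list of checkpoints $K\le x_1\le\dots\le x_\nu$, all below the last checkpoint of the chain, such that*

$$\beta\sum_{i=1}^{l+m}\min\{x_i,t'\}\le|V_t\cup D_{t'}|+K\tag{2}$$

*for all checkpoints $t\le t'$ in $[K,T]$. Here $l=\#\{i:x_i<t\}$, and $x_i=\infty$ for $i>\nu$.*

*Proof.* Put $N=\lceil(A+1)/\beta\rceil$. Constants in this proof may depend on $d,L,\beta,A$, but not on $K$ or $n$.

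**Step 1: Counting.** Call a factor *negligible* if it is at most $T^{O(T)}n^{O(1)}$ when $L\ge3$, or at most $2^{O(T)}n^{O(1)}$ when $L=2$. In both ranges of $K$ we have

$$B^K\ge(n/(AK_0))^{K_0}.\tag{3}$$

Moreover $\log T/\log B=O(\theta)$ when $K\le n^\theta$, and $B\ge1/(A\theta)$ when $K\le\theta n$. Taking $K_0$ large and $\theta$ small therefore makes each negligible factor below at most $B^{K/2}$.

The number of ways to choose $s\le T$ hidden neurons, together with at most $T$ edges among these neurons, the inputs and the outputs, is $B^s$ times a negligible factor. For $L\ge3$, use the bound $(Ln)^s(T+2d)^{2T}$. For $L=2$, use $\binom ns4^{ds}\le B^se^T4^{dT}$.

**Step 2: Linear forms.** Let $b$ be the vector of weights between layers $L-2$ and $L-1$. Call all other weights *frozen*. For an entry $\omega=(j,i)$ we can write

$$F(G_t)_\omega=\langle b,y^{t,\omega}\rangle .$$

The coordinate $(u,v)$ of $y^{t,\omega}$ is zero unless $(u,v),(v,j)\in G_t$ and $v$ is active on $\mathbf e_i$. In that case it is the activation of $u$ on $\mathbf e_i$ times the weight of $(v,j)$.

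The *snapshot* at $t$ consists of $G_t$ and the list of pairs $(v,i)$ such that $v$ is in layer $L-1$ and is active on $\mathbf e_i$. The snapshot and the frozen weights determine $y^{t,\omega}$. Inside a given graph with at most $T$ edges and $T$ hidden neurons, there are $2^{O(T)}$ possible snapshots.

Call the coordinate $(u,v)$ *light at $t$* if $u\notin U_t$. It is then light at all earlier checkpoints. There are at most $A^L$ paths from a given input to such a $u$ in $G_t$. Hence, in any difference of two vectors $y$ from checkpoints at most $t$, the coordinates light at $t$ are elements of $\mathcal A$ involving only frozen weights.

**Step 3: Selecting increments.** Let $x^+$ be the checkpoint after $x$. Go through the increments $y^{x^+,\omega}-y^{x,\omega}$ in order of $x$, breaking ties arbitrarily. Select an increment if, on the coordinates light at $x^+$, it is not in the span of those already selected. Let $z_1,\dots,z_\nu$ be the selected increments and $x_1\le\dots\le x_\nu$ their values of $x$. The accuracy of the chain gives

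$$|\langle b,z_i\rangle|\le2B^{-\beta x_i}.\tag{4}$$

On the event of Lemma 2, for $i\le\min\{\nu,N\}$,

$$\operatorname{dist}\big(z_i,\operatorname{span}(z_1,\dots,z_{i-1})\big)\ge n^{-O(1)}.\tag{5}$$

Indeed, restrict to the coordinates light at $x_i^+$, and append $z_i$ to a maximal independent subfamily of the earlier vectors. Some maximal minor is nonzero, hence at least $n^{-C}$ in absolute value. Its rows have bounded length, and restricting coordinates cannot increase distances. This proves (5).

Now take *fixed* vectors $z_1,\dots,z_l$, with $l\le N$, that satisfy (5) and are jointly supported on at most $T$ coordinates. Their Gram determinant is at least $n^{-O(1)}$. By the Cauchy–Binet formula, so is the absolute value of some $l\times l$ minor. Conditioning on the coordinates of $b$ outside that minor gives

$$\Pr_b\big(\text{(4) holds for all }i\le l\big)\le n^{O(1)}B^{-\beta(x_1+\dots+x_l)}.\tag{6}$$

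Given the frozen weights, the first $N$ selected increments are determined by the last graph of the chain, $2N$ snapshots inside it, and $N$ entries. Including the $x_i$, there are $B^T$ times a negligible number of possibilities. Since $\beta KN\ge T+K$, a union bound using (6) shows that, with high probability, every chain has $\nu<N$.

**Step 4: Locating the target.** Fix $t\le t'$. Let $l$ and $l'$ count the $x_i$ below $t$ and below $t'$. On the coordinates light at $t'$, every increment with $x<t'$ lies in the span of $z_1,\dots,z_{l'}$. Summing increments gives

$$y^{t',\omega}-y^{t,\omega}=\sum_{i\le l'}M_{\omega i}z_i+\rho^\omega,$$

where $\rho^\omega$ vanishes on those coordinates. By Cramer's rule, each $M_{\omega i}$ can be taken to be zero or a ratio of two determinants as in Lemma 2, involving only frozen weights. Given those weights, the matrix $M$ has $n^{O(1)}$ possible values, and its entries have size at most $n^{O(1)}$.

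Let $M_i\in\mathbb R^m$ be the columns of $M$, and put

$$\xi_\omega=\Big\langle b,\ y^{t,\omega}+\rho^\omega+\sum_{i\le l}M_{\omega i}z_i\Big\rangle .$$

By (4) and the accuracy at $t'$, the target belongs to

$$Z=\xi+\sum_{l<i\le l'}B^{-\beta x_i}[-2,2]\,M_i+B^{-\beta t'}[-1,1]^m .$$

The volume of a sum of segments in $\mathbb R^m$ is the sum of the absolute determinants of its $m$-element subfamilies. Hadamard's inequality therefore gives

$$\operatorname{vol}Z\le n^{O(1)}B^{-\beta\sum_{i=l+1}^{l+m}\min\{x_i,t'\}}.\tag{7}$$

**Step 5: Union bound.** A *certificate* records:

- $t,t',M$, and the checkpoints and entries of $z_1,\dots,z_{l'}$;
- the set $S=V_t\cup D_{t'}$ and its subset $U_{t'}$;
- the snapshots at $t$, $t'$, $x_i$ and $x_i^+$ for $i\le l'$, restricted to $S$, the inputs and the outputs.

By Step 1, given the frozen weights, the number of certificates with $|S|=s$ is $B^s$ times a negligible factor.

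A certificate and the frozen weights determine $y^{t,\omega}$ and $z_1,\dots,z_l$, because snapshots at checkpoints up to $t$ are recorded in full. They also determine $\rho^\omega$. To see this, note that only coordinates $(u,v)\in G_{t'}$ with $u\in U_{t'}$ matter. For these, $v$ and all hidden ancestors of $u$ lie in $D_{t'}$, so the coordinate can be computed in each recorded snapshot. Thus $Z$ is a function of the certificate and the weights alone.

Condition on the frozen weights, and fix a certificate that satisfies (5) for $i\le l$ and the size bound on $M$. The target is independent of $b$. By (6) and (7), the probability that (4) holds for $i\le l$ and that $W\in Z$ is at most

$$n^{O(1)}B^{-\beta\sum_{i\le l+m}\min\{x_i,t'\}} .$$

If the certificate violates (2), this is at most $n^{O(1)}B^{-s-K}$. The sum over all such certificates is at most $B^{-K/2}=o(1)$. Outside the exceptional events of Lemma 2 and Step 3, every chain violating (2) produces such a certificate. ∎

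## Appendix C: Proof of Theorem 4

We work on the events of Lemmas 2 and 3, and show that a ranking of cost $c$ on $[K,AK]$ cannot exist if $A$ is large. Implicit constants in this appendix do not depend on $A$, $K$ or $n$. We choose $A$ first, and then $K_0$ and $\theta$.

**Case 1: $0<p<1$.** Let $t_{j_0},\dots,t_{j_1}$ be the checkpoints in $[K,T]$. They are distinct for large $K_0$, and their number is $J=\log_qA+O(1)$. Let $\nu_i$ be the multiplicity of $t_i$ in the list of Lemma 3. Put

$$X=\sum_jq^{-j}|V_{t_j}\setminus D_{t_j}|,\qquad Y=\sum_jq^{-j}|D_{t_j}| .$$

Lemma 1 gives $\kappa X+\lambda Y\le J+O(1)$.

For $a\in\{r-1,r\}$, apply (2) with $t=t_j$ and $t'=t_{j+a}$. Since $t_i\ge q^i$, the sum in (2) is at least

$$\sum_{i<j}\nu_iq^i+mq^{j+a}-\sum_{j\le i<j+a}\nu_i(q^{j+a}-q^i).$$

Dividing by $q^{j+a}$ gives

$$\beta\Big(m+\sum_{i<j+a}\nu_i\big(q^{i-j-a}-\mathbf 1_{j\le i}\big)\Big)\le\frac{|V_{t_j}\setminus D_{t_j}|+|D_{t_{j+a}}|+K}{q^{j+a}} .$$

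Sum over $j_0\le j\le j_1-a$. If $j$ ranged over all integers, the coefficient of $\nu_i$ would be $1/(q-1)-a=1/p-1-a$. The omitted terms with $j<j_0$ are negative. Those with $j>j_1-a$ contribute at most $\sum_i\nu_iq^{i-j_1}/(q-1)$, which is $O(1)$ by (2) with $t=t'=t_{j_1}$. Hence

$$\beta\big(mJ+\nu(1/p-1-a)\big)\le(1-p)^aX+Y+O(1).$$

Let $\phi=1/p-r\in[0,1)$. Average the inequalities for $a=r-1$ and $a=r$ with weights $1-\phi$ and $\phi$. The terms in $\nu$ cancel. The coefficient of $X$ becomes $(1-p)^{r-1}(1-\phi p)=1/\psi(p)$. Therefore

$$\frac Jc\le\frac X{\psi(p)}+Y+O(1)\le\frac J{\min\{\kappa\psi(p),\lambda\}}+O(1).$$

This is impossible for large $A$ when $c<\min\{\kappa\psi(p),\lambda\}$.

**Case 2: $p=0$ and $L\ge4$.** The ranking also has cost $c$ for $p=1/2$. Since $\kappa\psi(1/2)=2\kappa>\lambda$, Case 1 applies.

**Case 3: $p=0$ and $L\le3$.** Take the chain of cores of the ranking. A *component* of $G_t$ is a connected component of the graph on its hidden neurons, together with the incident edges. The matrix $F(G_t)$ is the sum of the contributions of the components.

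We claim that a component with at most $A$ neurons, none of them in $V_K$, contributes zero. For $K\le k\le t$, let $\Phi_k$ be the contribution of its neurons to $F(G_k)$. Then $\Phi_K=0$. All paths that appear at rank $k+1$ share one edge, and hence one hidden neuron, so they lie in a single component of $G_t$. Thus $\Phi_{k+1}-\Phi_k$ is either zero or equal to $F(G_{k+1})-F(G_k)$. Its entries belong to $\mathcal A$ and have size at most $2B^{-\beta K}$. By (3), this is below $n^{-C}$ for large $K_0$. Lemma 2 forces the entries to vanish, which proves the claim.

Delete these components from every $G_t$. A component that is large or meets $V_K$ is contained in such a component at all later times, so the result is again a chain for $W$. We apply Lemma 3 to this new chain.

If $L=2$, all components are single neurons, so now $|V_t|\le|V_K|\le K$. If $L=3$, at most $K+T/A=2K$ components remain. Each hidden neuron has an edge to an input or an output, and a spanning forest supplies at least $|V_t|-2K$ further edges. In both cases,

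$$|V_t|\le\alpha t+K,$$

where $\alpha=1/2$ for $L=3$, and $\alpha\in(0,1/2]$ is arbitrary for $L=2$. Put $\mu=(m+1)^{m+1}/m^m$. By the hypothesis on $c$ when $L=3$, or by taking $\alpha$ small when $L=2$, we can fix $\gamma$ with $\alpha/\beta<\gamma<\mu$.

Redefine $x_i=T$ for $i>\nu$, and let $S_l=x_1+\dots+x_l$. Apply (2) with $t'=T$, first at $t=K$ and then at $t=x_l+1$. This gives

$$\beta S_m\le3K,\qquad\beta S_{l+m}\le\alpha x_l+3K\quad(1\le l\le\nu).$$

In particular, $x_1=O(K)$ and $x_{l+1}=O(x_l)$, while $x_{\nu+1}=AK$. Once $x_l/K$ exceeds a constant, we also have $S_{l+m}\le\gamma x_l$. For large $A$, this last inequality therefore holds for all $l$ in an interval $[a,\nu]$ with $\nu-a=\Omega(\log A)$.

Since $(1-u)u^m\le1/\mu$ on $[0,1]$, taking $u=S_{l-1}/S_l$ gives

$$\frac{S_{l+m}}{S_l}\le\gamma\frac{x_l}{S_l}\le\frac\gamma\mu\Big(\frac{S_l}{S_{l-1}}\Big)^m\qquad(a<l\le\nu).$$

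Multiply these inequalities. The product of the left sides is at least $(S_\nu/S_{a+m})^m$, so

$$(\mu/\gamma)^{\nu-a}\le(S_{a+m}/S_a)^m\le\gamma^m .$$

This bounds $\nu-a$ independently of $A$, a contradiction for large $A$. ∎
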